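# Lifshitz laws for the critical amplitude of a publicity campaign in a settled society

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong a periodic official campaign must be to convert voters who have already settled in opposition. The model is Neirotti's phase equation, extended to unequal voters and two-way imitation. The amplitude needed for a first conversion is at least the threshold $A_*$ of an isolated voter of the least resistant type. For unbiased imitation we determine the excess over $A_*$ on every directed network, up to constant factors. For $M$ voters with independent bounded resistances, a positive fraction of them minimal, this excess is asymptotic to an explicit multiple of $(\ln M)^{-4/d}$ on the $d$-dimensional lattice and of $(\ln\ln M)^{-2}$ on random regular graphs. On the lattice, any bias of imitation against the government changes the law to $(\ln M)^{-2/d}$, and a partial bias in its favor changes it to $\exp[-\Theta((\ln M)^{1/d})]$. The same laws hold for converting the whole population if the voters differ little and the couplings satisfy a propagation condition.

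*Introduction.* In the theory developed in [1–3], voters learn from a set of social rules $B$ and from each other. They end up conservative (in agreement with $B$) or liberal (in agreement with their peers). Neirotti [4] added a periodic campaign in favor of $B$ and asked how its critical amplitude depends on the frequency and on the population size $M$. He followed the most conservative voter, mapped its equation to a periodic Schrödinger problem, and found an amplitude of order $1/M$ at high frequency.

That argument needs a voter who starts almost at the unstable point, and who cannot be pulled back by more liberal neighbors. This letter treats a population that has already relaxed to the liberal state, whose members are unequal, and in which influence runs both ways. The problem no longer reduces to one voter. Conversion begins in a rare group of easily persuaded voters, and we find the size of that group and the amplitude it requires. The mathematical problem is to locate a saddle-node bifurcation of a large, disordered, periodically driven network.

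The closest rigorous theory is linear. The lowest eigenvalue of a Schrödinger operator with random obstacles in a volume $M$ is of order $(\ln M)^{-2/d}$, as explained by Lifshitz's rare-region argument [5–7]. For the zero-temperature random-field Ising model, Nandi, Biroli and Tarjus [8] argued that rare droplets give a logarithmic size dependence of the spinodal, there governed by interface depinning. Tipping in heterogeneous reaction–diffusion models is studied in [9]. We know of no earlier proof of a sharp size law for a disordered saddle-node. Our tools are classical and are credited where they appear.

We first define the model. Agent $a$ has a phase $\theta_a\in[0,\pi)$, where $\cos\theta_a$ is its agreement with $B$, and it listens to a set $\mathbb N_a$ of other agents. The phases obey

$$\dot\theta_a=(\kappa_o+\xi_a)\sin\theta_a-1-Av(\omega t)-\sum_{b\in\mathbb N_a}\ell\big(\sin(\theta_a-\theta_b)\big),\qquad 
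\ell(s)=\begin{cases}\eta_+s,&s\ge0,\\ \eta_-s,&s\le0.\end{cases}\tag{1}$$

An agent that reaches $\theta=0$ stays there and is called *converted*. The waveform $v$ is continuous, $2\pi$-periodic and not identically zero, with $0\le v\le1$. We fix $\omega>0$, $\kappa_o>1$ and $\Xi>0$. The number $\xi_a\in[0,\Xi]$ is the extra resistance of agent $a$.

More conservative neighbors pull with strength $\eta_+>0$ and more liberal ones with strength $\eta_-\ge0$. Imitation is *unbiased* if $\eta_+=\eta_-$. Equation (5) of [4] is the case $\xi\equiv0$, $\eta_-=0$, after a change of time unit. We take the extension (1) as our definition and do not derive it from a learning rule.

The liberal point of an isolated agent is $\theta_L(\kappa)=\pi-\arcsin(1/\kappa)$. Throughout, the society is *settled*:

$$\theta_L(\kappa_o)\le\theta_a(0)\le\bar\theta\equiv\theta_L(\kappa_o+\Xi)\quad\text{for all }a .$$

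This includes every equilibrium of the unforced system with all phases above $\pi/2$. Our estimates are uniform over such initial conditions.

Let $A_1$ be the infimum of the amplitudes $A\geq0$ that convert somebody. Let $A_c\ge A_1$ be the infimum of those $A$ such that every larger amplitude converts everybody. The interaction never increases the largest phase. Hence the phases stay in $[0,\bar\theta]$, and $A_c\le(\kappa_o+\Xi)/\langle v\rangle$, where $\langle\cdot\rangle$ denotes the average over a period.

Our reference point is an isolated agent of the least resistant type:

$$\dot\theta=\kappa_o\sin\theta-1-Av(\omega t).\tag{2}$$

Consider the amplitudes $A\geq0$ for which (2) has a solution of period $2\pi/\omega$ with values in $(0,\pi)$. This set contains a neighborhood of $0$ in $[0,\infty)$, because the liberal point is hyperbolic. It is bounded, by averaging. It is closed, because $\dot\theta\le-1$ at $0$ and $\pi$. Let $A_*(\omega)>0$ be its maximum and $\theta_*$ a corresponding solution. The number $A_*$ plays the role of the lowest band edge of the Schrödinger problem in [4].

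The Floquet multiplier of $\theta_*$ is one, since otherwise the orbit would persist for larger $A$. Thus $\dot\phi=\kappa_o\phi\cos\theta_*$ has a positive periodic solution. We normalize it and define $\Gamma$ by

$$\tfrac12\kappa_o\langle\phi\sin\theta_*\rangle=1,\qquad \Gamma=\langle v/\phi\rangle .$$

We measure the two thresholds by $\varepsilon_1=\Gamma(A_1-A_*)$ and $\varepsilon_c=\Gamma(A_c-A_*)$.

Inspecting the maximum of $\theta_*$ shows that $u=\theta_L(\kappa_o)-\theta_*\ge0$. Since $\dot u\ge-\kappa_ou+A_*v$, in fact $u>0$. For $A\le A_*$ the smallest phase in (1) is a supersolution of the equation of $\theta_*$, so $\varepsilon_1\ge0$.

At amplitude $A=A_*+\varepsilon/\Gamma$, the variables $x_a=(\theta_*-\theta_a)/\phi$ of the unconverted agents satisfy

$$\dot x_a=\beta(t,x_a)x_a^2+\frac{\varepsilon v}{\Gamma\phi}-\frac{\xi_a\sin\theta_a}{\phi}+\frac1\phi\sum_{b\in\mathbb N_a}\ell\big(\sin[\phi(x_b-x_a)]\big).\tag{3}$$

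Here $\beta(t,x)=\kappa_o\phi\int_0^1(1-s)\sin(\theta_*-s\phi x)\,ds$ is bounded below by a positive constant for $\theta\in[0,\pi]$, and $\langle\beta(\cdot,0)\rangle=1$. In particular $\theta_*$ is unique, because $\dot x=\beta x^2$ has no nonzero periodic solution.

**Lemma 1.** *If $v$ is not constant, $A_*$ is strictly increasing in $\omega$.*

*Proof.* Let $\sigma=\omega/\omega'<1$ and $\vartheta(t)=\frac\pi2+\sigma[\theta_*(t/\sigma)-\frac\pi2]$. Since $\sin\vartheta(t)\ge\sin\theta_*(t/\sigma)$, the function $\vartheta$ is a periodic subsolution of (2) at frequency $\omega'$ and amplitude $A_*(\omega)$. The iterates of the period map from $\vartheta(0)$ increase to a fixed point, so $A_*(\omega')\ge A_*(\omega)$.

Suppose equality holds, and write $\vartheta$ in the coordinate $x$ belonging to $\omega'$. Then $\dot x=\beta x^2+\kappa_o[\sin\vartheta-\sin\theta_*(t/\sigma)]/\phi$. Both terms are nonnegative, so by periodicity both vanish. This forces $\theta_*\equiv\pi/2$, and then $v$ is constant. ∎

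The next step removes time from the problem. Define

$$\mathcal Lz_a=\sum_{b\in\mathbb N_a}\ell(z_b-z_a),\qquad \Delta z_a=\sum_{b\in\mathbb N_a}(z_b-z_a).$$

**Lemma 2.** *There are $c,C,\varepsilon_o>0$, depending only on $\kappa_o,\Xi,v,\omega$, with the following properties. Let $0\le\varepsilon\le\varepsilon_o$ and*

$$Q^+(z)=[1+C(|z|+\varepsilon)](z^2+\varepsilon),\qquad Q^-(z)=\max\{c,\,1-C(|z|+\varepsilon)\}(z^2+\varepsilon).$$

*(i) If some $z$ with $|z_a|\le c$ satisfies*

$$\mathcal Lz_a+Q^+(z_a)<c\,\xi_a\quad\text{for all }a,\tag{4}$$

*then $\varepsilon_1\ge\varepsilon$.*

*(ii) For every $A\ge A_*+\varepsilon/\Gamma$ there are $m^*\in[c,C]$ and $m_a\in[-C,m^*]$ such that $m_a=m^*$ if $a$ is eventually converted, while for every other agent*

$$\mathcal Lm_a+Q^-(m_a)\le C\xi_a.\tag{5}$$

*Proof.* Let $f_1,f_2$ be periodic primitives of $\beta(t,0)-1$ and $v/(\Gamma\phi)-1$. Let $0\le\zeta\le1$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

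$$y=x-f_1(t)x^2\zeta(x/\delta)-\varepsilon f_2(t).$$

Then $y_x=1+O(\min\{|x|,\delta\})$. The first two terms of (3) and the explicit time dependence of $y$ contribute to $\dot y$ the quantity

$$F=x^2\big[y_x\beta(t,x)-\zeta\,(\beta(t,0)-1)\big]+\varepsilon\big[1+(y_x-1)v/(\Gamma\phi)\big].$$

The first bracket equals $\beta$ for $|x|\ge2\delta$, and equals $\zeta+(1-\zeta)\beta(t,0)+O(\delta)$ otherwise. Fix $\delta$ small. Then $y_x$ and both brackets are bounded below by positive constants and equal $1+O(|x|)$.

The contribution of a neighbor $b$ to $\dot y_a$ has the form $\ell(\lambda s)$, where $s=y_b-y_a$ and $\lambda=1+O(|s|)$. Moreover $\lambda$ is bounded below, because $|\theta_a-\theta_b|\le\bar\theta<\pi$. For a large constant $K$, both $\lambda$ and $1/\lambda$ are therefore at most $1+K|s|/2$. This implies

$$(1-e^{-Ks})/K\le\lambda s\le(e^{Ks}-1)/K .$$

Introduce the Cole–Hopf variables $y^\pm=\pm(e^{\pm Ky}-1)/K$. They satisfy $y^\pm=x+O(x^2+\varepsilon)$ and $|x|=O(|y^\pm|+\varepsilon)$. Since $\ell$ is nondecreasing and positively homogeneous, suitable $c,C,\varepsilon_o$ give

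$$\dot y_a^-\ge\mathcal Ly^-_a+Q^-(y^-_a)-C\xi_a,\qquad \dot y^+_a\le\mathcal Ly^+_a+Q^+(y^+_a)-c\,\xi_a$$

for unconverted agents. The second inequality is asserted for $|y_a^+|\le c$, where $\sin\theta_a$ is bounded below. With the change of variables held fixed, the first inequality remains true at larger amplitudes and the second at smaller ones.

For small $c$ and $\varepsilon_o$ we have $y^+_a(0)<-c$, because $\theta_*(0)<\theta_L(\kappa_o)$. Also $y^\pm>c$ at $\theta=0$. At a first time when $y_a^+=z_a$, (4) would give $\dot y^+_a<0$, which is impossible. This proves (i).

For (ii), let $m_a=\liminf_{t\to\infty}y_a^-(t)$, and let $m^*$ be the minimum over $t$ of the value of $y^-$ at $\theta=0$. If $a$ is never converted, $y_a^-$ is bounded and $C^1$. So there are times $t_n\to\infty$ with $y_a^-(t_n)\to m_a$ and $\dot y_a^-(t_n)\to0$. Since $\liminf y_b^-(t_n)\ge m_b$ for every $b$, (5) follows. ∎

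From now on $c,C$ are the constants of Lemma 2, and $c',C'$ denote other constants.

We first treat an arbitrary network with $\eta_+=\eta_-=\eta$. Let $u\ge0$ solve $\eta\Delta u=u^2-\xi$. It exists by monotone iteration between $0$ and $\sqrt\Xi$, and is unique by the maximum principle. Consider a walker that jumps from $a$ to each $b\in\mathbb N_a$ at rate $\eta$ and is killed at rate $2u_a$. Let $T_a\le\infty$ be its mean lifetime, and $T_{\max}=\max_aT_a$. When finite, $T$ solves $HT=1$ with $H=2u-\eta\Delta$, so it is the landscape function [10] of a Schrödinger operator on the network.

**Theorem 1.** *On every finite directed network, and for all resistances $\xi_a\in[0,\Xi]$,*

$$\varepsilon_1\asymp T_{\max}^{-2}\quad\text{if }\eta_+=\eta_-,\qquad\qquad \varepsilon_1\asymp\min_a\xi_a\quad\text{if }\eta_-=0 .$$

*Here $\asymp$ means equality up to factors depending only on $\kappa_o,\Xi,v,\omega$.*

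*Proof.* Let $\eta_\pm=\eta$. With $w=z+u$, the inequality

$$\eta\Delta z+z^2+e\le\xi\tag{6}$$

is equivalent to $Hw\ge w^2+e$. If $T_{\max}<\infty$, it holds with $w=T/(2T_{\max}^2)$ and $e=1/(4T_{\max}^2)$. As $2T_{\max}\ge\Xi^{-1/2}$, we have $|z|\le\sqrt\Xi$ and $e\le\Xi$. For a small constant $\lambda$, the function $\lambda z$ then satisfies (4) with $\varepsilon=\lambda e/4$. This proves the lower bound.

Conversely, suppose (6) has a solution with $e>0$. At a minimum of $w$ we have $2uw>0$, so $w>0$ everywhere. Following [11,12], apply the concave function $\Psi(w)=e^{-1/2}\arctan(e^{-1/2}w)$, which vanishes at $0$. We get $H\Psi(w)\ge\Psi'(w)Hw\ge1$. Dynkin's formula gives $T\le\Psi(w)$, and so $e\le\pi^2/(4T_{\max}^2)$.

If $\varepsilon\le\varepsilon_o$ and some $A\ge A_*+\varepsilon/\Gamma$ converts nobody, then (5) holds everywhere. With $\lambda=\min\{c,1/C\}$, the function $\lambda m$ solves (6) with $e=\lambda c\varepsilon$. Hence $\varepsilon\le C'T_{\max}^{-2}$. This proves the upper bound when $C'T_{\max}^{-2}<\varepsilon_o$. Otherwise it follows from $A_c\le(\kappa_o+\Xi)/\langle v\rangle$.

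If $\eta_-=0$, use $z=0$ in (4) and $\mathcal Lm\ge0$ in (5), and conclude in the same way. ∎

For one-way influence and uniformly distributed resistances, a law of order $1/M$ thus reappears, now for the excess $A_1-A_*$. With two-way influence a group of agents must act together.

To obtain sharp laws, let the $\xi_a$ be independent, identically distributed and independent of the network. We assume one of the following, and define $I$ accordingly.

- **(D1)** $\mathbb P(\xi=0)=p\in(0,1)$. Put $I(\varepsilon)=\ln(1/p)$.
- **(D2)** $\mathbb P(\xi\le s)=s^{\alpha+o(1)}$ as $s\to0$, with $\alpha>0$. Put $I(\varepsilon)=\alpha\ln(1/\varepsilon)$.

In both cases $-\ln\mathbb P(\xi\le K\varepsilon)\sim I(\varepsilon)$ as $\varepsilon\to0$, for every fixed $K>0$. All parameters are fixed as $M\to\infty$, and "whp" means with probability tending to one.

The constant in the unbiased law comes from the radial problem

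$$Z_h''+\frac{d-1}{r}Z_h'+Z_h^2+1=0,\qquad Z_h(0)=h,\quad Z_h'(0)=0.\tag{7}$$

The solution decreases and reaches $-\infty$ at some radius $r(h)$. Put $r_d=\sup_{h\in\mathbb R}r(h)$, and let $V_d$ be the volume of the ball of radius $r_d$ in $\mathbb R^d$.

The radius $r_d$ is finite. Indeed, let $\psi$ be the fourth power of a smooth bump supported where $Z_h$ exists. Testing (7) with $\psi$ and completing the square gives $\int\psi\le\int(\nabla^2\psi)^2/(4\psi)$, which fails for large dilates of $\psi$.

**Theorem 2.** *Let the network be the periodic nearest-neighbor cubic lattice with $M$ sites in dimension $d\ge1$, and assume (D1) or (D2).*

*(a) If $\eta_+=\eta_-=\eta$, then $V_d\,(\eta^2/\varepsilon_1)^{d/4}\,I(\varepsilon_1)/\ln M\to1$ in probability.*

*(b) If $\chi\equiv\eta_--\eta_+>0$, then $(2\pi\chi/\sqrt{\varepsilon_1})^{d}\,I(\varepsilon_1)/\ln M\to1$ in probability.*

*(c) If $0<\eta_-<\eta_+$, then $\ln^d(1/\varepsilon_1)\,I(\varepsilon_1)/\ln M$ lies whp between two positive constants. For $d=1$ under (D1), $\varepsilon_1=M^{-\mu+o(1)}$ whp, with $\mu=\ln(\eta_+/\eta_-)/[2\ln(1/p)]$.*

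Under (D1), parts (a) and (b) read

$$A_1-A_*\sim\frac{\eta^2}{\Gamma}\left(\frac{V_d\ln(1/p)}{\ln M}\right)^{4/d},\qquad A_1-A_*\sim\frac{4\pi^2\chi^2}{\Gamma}\left(\frac{\ln(1/p)}{\ln M}\right)^{2/d}.\tag{8}$$

The waveform and the frequency enter only through $A_*$ and $\Gamma$.

To prove that conversions occur we use the sweeping method [13]. Let a continuous family of functions $z<m^*$, defined on a set of agents, start strictly below $m$. At a first contact $z_a=m_a$, agent $a$ is never converted. If its neighbors lie in the set, then $\mathcal Lz_a\le\mathcal Lm_a$. By (5), such a contact is impossible wherever

$$\mathcal Lz_a+Q^-(z_a)>C\xi_a.\tag{9}$$

The next lemma holds on the lattice with Euclidean distance, and on regular graphs of fixed degree with graph distance. Write $\mathcal B(o,\rho)$ for the ball of radius $\rho\ge1$ about $o$; lattice balls are always small compared with the period. Put $j=2$ on the lattice when $\eta_-\le\eta_+$, in which case $\mathcal L\ge\eta_+\Delta$. Put $j=1$ otherwise.

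**Lemma 3.** *There is $K$, independent of $\varepsilon$, $\rho$ and $M$, with the following properties.*

*(i) If $C\xi\le c\varepsilon$ on $\mathcal B(o,\rho)$, then $m_o\ge-K\rho^{-j}$.*

*(ii) If $h\ge K\rho^{-j}$, and on $\mathcal B(o,\rho)$ we have $m\ge h$ and $2C\xi\le c(h^2+\varepsilon)$, then all of $\mathcal B(o,\rho/2)$ is converted.*

*Proof.* (i) This is a discrete Keller–Osserman bound [14]. The function $D_a=\rho-\operatorname{dist}(a,o)^2/\rho$ changes by at most $3$ along edges meeting the ball. Sweep with $z=-\tau D^{-j}$ on $\{D>0\}$, lowering $\tau$ from a large value to $K$.

At a contact $|z_a|\le C$, so $D_a\ge6$ if $K$ is large. All neighbors then have $D\ge D_a/2$, and Taylor's formula gives

$$\mathcal Lz_a\ge-C'|z_a|D_a^{-j}=-C'z_a^2/\tau .$$

For $j=2$ we have used $|\Delta D|=2d/\rho\le2d/D_a$. Thus (9) holds if $K$ is large.

(ii) Put $\varrho=(K'/h)^{1/j}$, with $K'$ large. Since $h\le C$, we may assume $\varrho\ge6$. On any ball $\mathcal B(a,\varrho)\subset\mathcal B(o,\rho)$, sweep with

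$$z=\tau-2h\operatorname{dist}(\cdot,a)^2/\varrho^2,\qquad 0\le\tau<\min\{2h,m^*\}.$$

A contact requires $z\ge h$, so it lies within $\varrho/\sqrt2$ of $a$. There $\mathcal Lz\ge-C'h^2/K'$, and (9) holds. Hence $m_a\ge\min\{2h,m^*\}$.

Repeat with $2h,4h,\dots$. The total loss of radius is at most $4\varrho$, which is at most $\rho/4$ if $K$ is large. So $m=m^*$ on $\mathcal B(o,3\rho/4)$. An unconverted agent of $\mathcal B(o,\rho/2)$ would have $\mathcal Lm=0$, contradicting (5). ∎

*Proof of Theorem 2: upper bounds on $\varepsilon_1$.* Let $\varepsilon\to0$ be the deterministic sequence at which the ratio in the theorem equals a given constant. This constant is below $1$ in (a) and (b), and small in (c). Take any $A\ge A_*+\varepsilon/\Gamma$.

Fix a small $\gamma>0$, and call an agent *compliant* if $4C\xi_a\le\min\{c,\gamma\}\varepsilon$. The lattice contains $M^{1-o(1)}$ disjoint translates of each set used below. If the set has $V$ sites and $VI(\varepsilon)\le(1-\gamma)\ln M$, then whp one translate is entirely compliant. It suffices to show that compliant sets of the following sizes produce conversions.

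(a) Let $L=(\eta^2/\varepsilon)^{1/4}$, and suppose the ball of radius $[(1+\gamma)r_d+3\gamma]L$ about $o$ is compliant. By Lemma 3(i), $m\ge-k\sqrt\varepsilon$ on the ball whose radius is smaller by $\gamma L$, where $k=K/(\gamma^2\eta)$. For $o'\in\mathcal B(o,\gamma L)$, sweep on that smaller ball with

$$z_a=\sqrt\varepsilon\,\max\Big\{Z_h\Big(\frac{|a-o'|}{(1+\gamma)L}\Big),\,-k-1\Big\},\qquad -k-1\le h\le k,$$

where $Z_h=-\infty$ beyond $r(h)$. This family is continuous. By continuous dependence and interior elliptic estimates, the functions $Z_h(|x|)$ have uniformly bounded derivatives up to order three on $\{Z_h\ge-k-1\}$. A contact requires $Z_h\ge-k$, and there

$$\mathcal Lz+Q^-(z)=\varepsilon\big[(1-(1+\gamma)^{-2})(Z_h^2+1)+o(1)\big].$$

So (9) holds, and $m\ge k\sqrt\varepsilon$ on $\mathcal B(o,\gamma L)$. Lemma 3(ii) converts $\mathcal B(o,\gamma L/2)$.

(b) Let $L=\chi/\sqrt\varepsilon$ and $k=K/(\gamma\chi)$, and take a compliant cube of half-side $[(1+\gamma)\pi+4\gamma]L$. Since $\ell(s)+\ell(-s)=-\chi|s|$, a smooth profile $z_a=\sqrt\varepsilon Z((a-o')/L)$ satisfies

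$$\mathcal Lz=-\varepsilon\sum_i|\partial_iZ|+O(\varepsilon^{3/2}).\tag{10}$$

Mollify $|x|_\infty$ and subtract the value at $0$. This gives a smooth even function $N$ with $N(0)=0$, $N\ge\max\{0,|x|_\infty-\gamma\}$ and $\sum_i|\partial_iN|\le1$. Use the profiles

$$Z(x)=\tan\big(\arctan h-N(x)/(1+\gamma)\big),\tag{11}$$

read as $-\infty$ when the argument is at most $-\pi/2$. They satisfy $\sum_i|\partial_iZ|\le(Z^2+1)/(1+\gamma)$. The truncation and sweeping of (a) now apply without change.

(c) Let $\sigma=\eta_-/\eta_+$. On a compliant cube $|a-o|_\infty\le R$, sweep with

$$z_a=\tau-(2C+1)\sum_i\sigma^{R-|a_i-o_i|},\qquad\tau<m^* .$$

On the boundary $z<-C$, so no contact occurs there. Direction $i$ contributes nothing to $\mathcal Lz_a$ unless $a_i=o_i$, and so $\mathcal Lz\ge-C'\sigma^R$. Thus (9) holds for some integer $R=\ln(1/\varepsilon)/\ln(1/\sigma)+O(1)$. We obtain $m\ge m^*/2$ on $\mathcal B(o,R/2)$, and Lemma 3(ii) converts $\mathcal B(o,R/4)$. ∎

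The lower bounds require a barrier (4) on the whole lattice. In case (a) we must show that no arrangement of compliant agents does better than a ball. The next lemma does this by symmetrization, an idea used by Bandle [15] for Dirichlet problems. Its constants do not depend on the shape of $E$, which is what allows coarse graining.

**Lemma 4.** *Let $0<V<V_d$. There are $\gamma,k,C_1>0$ such that, with $\Lambda=k^2+1+\gamma$, every measurable $E\subset\mathbb R^d$ of volume at most $V$ admits a distributional solution of*

$$(2k-\nabla^2)W=W^2+\Lambda\mathbf 1_E,\qquad 0\le W\le C_1,\qquad\int W\le C_1.\tag{12}$$

*Proof.* Let $U$ be the centered ball of volume $V$. For suitable $h$ and small $\gamma$, the function $Z(x)=(1+\gamma)^{1/2}Z_h((1+\gamma)^{1/4}|x|)$ solves $\nabla^2Z+Z^2+1+\gamma=0$ near $\overline U$. Modify it outside $U$ to a smooth radial nonincreasing function on $\mathbb R^d$, equal to a negative constant for $|x|\ge r'$.

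For large $k$ we have $Z+k>0$ and $\nabla^2Z+Z^2+1+\gamma\le\Lambda\mathbf 1_{U^c}$. This says that $Z+k$ is a supersolution of the equation in (12) with $E=U$. For $|x|\ge r'$, replace it by its minimum with $ke^{-\sqrt k(|x|-r')}$, which is also a supersolution there. The result $\overline W$ is bounded, integrable, radial and nonincreasing, and

$$\overline W\ge G*(\overline W^2+\Lambda\mathbf 1_U).$$

Here $G$ is the positive, radially decreasing kernel of $(2k-\nabla^2)^{-1}$.

For nonnegative $f,g$, with $g$ radial and nonincreasing, write $f\prec g$ if $\int_Sf\le\int_{S^*}g$ for all sets $S$ of finite volume. The star denotes symmetric decreasing rearrangement. This relation is preserved by sums. It is preserved by squaring, because $s\mapsto s^2$ is convex and increasing (Hardy–Littlewood–Pólya [16]). It is preserved by convolution with $G$, because Riesz's inequality [17] gives

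$$\int_SG*f\le\int(G*\mathbf 1_{S^*})f^*\le\int(G*\mathbf 1_{S^*})g=\int_{S^*}G*g .$$

The increasing sequence $W_0=0$, $W_{n+1}=G*(W_n^2+\Lambda\mathbf 1_E)$ therefore satisfies $W_n\prec\overline W$. Its supremum and integral are bounded by those of $\overline W$, and its limit solves (12). ∎

*Proof of Theorem 2: lower bounds on $\varepsilon_1$.* Now choose $\varepsilon\to0$ so that the ratio in the theorem equals a constant above $1$ in (a) and (b), or a large constant in (c).

(a) Let $L=(\eta^2/\varepsilon)^{1/4}$. Choose $V<V_d$ so that $VL^dI(\varepsilon)/\ln M$ is still a constant above $1$, and take $\gamma,k,\Lambda,C_1$ from Lemma 4. We shall fix, in this order, a small $q$, a small $\delta$ and a large $D$. Call an agent *stubborn* if $\xi_a>\Lambda\varepsilon/(cq)$.

*Step 1: weak regions are small.* Partition the lattice into boxes with sides between $\delta L$ and $2\delta L$. A box is *weak* if fewer than a fraction $q$ of its agents are stubborn. Represent each agent by its unit cell and divide lengths by $L$. Let $E$ be the union of the weak boxes, and split it into clusters by linking boxes at distance at most $D$.

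A cluster of volume above $V$ contains a linked family of boundedly many boxes with volume above $V$. There are $O(M)$ such families. By the binomial tail bound, each is entirely weak with probability at most

$$\exp\{-VL^d[(1-q-o(1))I(\varepsilon)-s(q)]\},$$

where $s(q)=-q\ln q-(1-q)\ln(1-q)$. For small $q$ this is $o(1/M)$. Thus whp every cluster has volume at most $V$. It then has bounded diameter and can be regarded as a subset of $\mathbb R^d$.

*Step 2: a continuum barrier.* Apply Lemma 4 to each cluster $E_i$, obtaining $W_i$. Convolve $W_i$ with a smooth probability density $\rho_\delta$ supported in the ball of radius $\delta$. By Jensen's inequality, the result is a supersolution of the equation in (12) with $\mathbf 1_{E_i}*\rho_\delta$ in place of $\mathbf 1_E$.

Among the shells $\{5n<\operatorname{dist}(\cdot,E_i)\le5n+5\}$ with $n\ge0$ and $5n+5\le D/3$, one carries an integral of $W_i$ that is $O(1/D)$. Cut $W_i*\rho_\delta$ off smoothly, on scale one, in the middle of that shell. Where the cutoff varies, $W_i*\rho_\delta$ and its first two derivatives are at most $C'(\delta)/D$. So for large $D$ the error in the differential inequality is at most $\delta$.

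The truncated functions have disjoint supports. Their sum minus $k$ is a smooth function $Z$, with $|Z|\le k+C_1$ and derivative bounds independent of $\varepsilon$, which satisfies

$$\nabla^2Z+Z^2+1+\gamma\le\Lambda(1-\mathbf 1_E*\rho_\delta)+\delta.\tag{13}$$

*Step 3: moving the right-hand side onto the stubborn agents.* For a stubborn agent in a box that is not weak, let $w_a$ be the reciprocal of the fraction of stubborn agents in that box. Put $w_a=0$ otherwise. Then $0\le w\le1/q$, and $1-\mathbf 1_E-w$ sums to zero on each box. Evaluating continuum functions at $a/L$, define the corrector

$$X=(1-L^2\Delta)^{-1}\Lambda\big[(1-\mathbf 1_E-w)+(\mathbf 1_E-\mathbf 1_E*\rho_\delta)\big].$$

The kernel $P$ of $(1-L^2\Delta)^{-1}$ on $\mathbb Z^d$ is the law of a simple random walk at an exponential time of mean $L^2$. A unit shift changes the law at time $t$ by $O(t^{-1/2})$ in $\ell^1$. Hence $\|P(\cdot+b)-P\|_1\le C'|b|/L$.

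In the first term of $X$ we may subtract from the kernel its average over each box. In the second we move the convolution onto $P$. Both operations involve only shifts of length $O(\delta L)$. Therefore $|X|\le C'\Lambda\delta/q$, with $C'$ depending only on $d$.

Taylor's formula and (13) now give

$$L^2\Delta(Z+X)+(Z+X)^2+1\le\Lambda w-\gamma+O(\delta)+o(1),$$

where the constant in $O(\delta)$ is independent of $\delta$ and $D$. Since $\Lambda\varepsilon w\le c\xi$, the function $z=\sqrt\varepsilon(Z+X)$ satisfies (4) if $\delta$ is small. This proves (a).

(b) Fix a small $\gamma>0$, an even $n$ with $d^{1/n}\le1+\gamma$, and

$$0<\sigma<\min\{1,\ \eta_-/[(2d-1)\eta_+]\}.\tag{14}$$

On $\mathbb Z^d$ put $Y(a)=(1+\gamma)|a|_n+C'(1-\sigma^{|a|_1})$, where $|\cdot|_n$ is the $\ell^n$ norm. The gradient of this norm has $\ell^1$ length at least $1$. The expansion used in (10) therefore shows that $\mathcal L$ of the first term is at most $-\chi$ outside a finite set.

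By (14), $\mathcal L$ of the second term is negative at every $a\ne0$, since some neighbor is closer to the origin. The increments of the two terms have the same sign on every edge, so $\mathcal L$ acts additively on them. For large $C'$, then, $\mathcal LY\le-\chi$ away from the origin.

Call $a$ stubborn if $\xi_a>K'\varepsilon$, with $K'$ large, and put $L=\chi/\sqrt\varepsilon$. If $\gamma$ is small, a union bound shows that whp every agent has a stubborn agent within $\ell^\infty$ distance $(1+\gamma)^{-3}(\pi-3\gamma)L$. Let $D_a$ be the minimum of $Y(a-b)$ over stubborn $b$ and their periodic copies. Then $D$ has bounded increments, and $\mathcal LD\le-\chi$ at agents that are not stubborn. Define

$$\Phi(t)=\sqrt\varepsilon\tan\big(\gamma-\tfrac\pi2+(1+\gamma)\sqrt\varepsilon\,t\big),\qquad 0\le t\le t_o\equiv\frac{\pi-2\gamma}{(1+\gamma)\sqrt\varepsilon}.\tag{15}$$

It satisfies $\Phi'=(1+\gamma)(\Phi^2+\varepsilon)=O(\varepsilon)$ and $\Phi''=O(\varepsilon^{3/2})$. As $D/\chi\le t_o$, we may take $z=\Phi(D/\chi)$. At agents that are not stubborn, $\mathcal Lz+Q^+(z)\le-\gamma\varepsilon+o(\varepsilon)$. At stubborn agents this expression is $O(\varepsilon)$, with a constant independent of $K'$. Hence (4) holds.

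(c) Take $\sigma$ as in (14) and $0<\gamma<1/3$. Call $a$ stubborn if $\xi_a>\varepsilon^\gamma$, and let $D$ be the $\ell^1$ distance to the stubborn set. By a union bound, whp

$$D\le(1-3\gamma)\ln(1/\varepsilon)/\ln(1/\sigma)$$

everywhere. Then $z=-\varepsilon^{2\gamma}\sigma^D$ has $|z|\ge\varepsilon^{1-\gamma}$. Off the stubborn set, $\mathcal Lz\le-c'|z|$ and $Q^+(z)=o(|z|)$. On it, both terms are $O(\varepsilon^{2\gamma})$. So (4) holds.

For $d=1$ under (D1), let $\gamma\to0$ and $\sigma\to\eta_-/\eta_+$. The interval lengths in both halves of the proof then approach $2\ln(1/\varepsilon)/\ln(\eta_+/\eta_-)$ to leading order. Equating this to $\ln M/\ln(1/p)$ gives $\mu$. ∎

On a sparse random graph, an agent in a compliant ball has more neighbors on the outer side than on the inner side. The geometry therefore acts as a bias against the government.

**Theorem 3.** *On the uniformly random $\nu$-regular graph with $\nu\ge3$, for $\eta_+=\eta_-=\eta$ and under (D1) or (D2),*

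$$\varepsilon_1\,(\ln\ln M)^2\longrightarrow\big[\pi\eta(\nu-2)\ln(\nu-1)\big]^2\quad\text{in probability.}$$

*Proof.* Put $\chi=\eta(\nu-2)$, $L=\chi/\sqrt\varepsilon$ and $R_M=\log_{\nu-1}\ln M$. We must show that the threshold is at $\pi L\sim R_M$.

Whp every ball of radius $\lfloor\frac15\log_{\nu-1}M\rfloor$ contains at most one cycle [18]. The expected number of cycles of length $O(R_M)$ is polylogarithmic. So, for any radius $O(R_M)$, whp there are $M^{1-o(1)}$ disjoint balls that are trees.

Suppose $\pi L/R_M$ is a constant below $1$. For small $\gamma$, a ball of radius $[(1+\gamma)\pi+4\gamma]L$ has $o(\ln M/I(\varepsilon))$ agents. Hence whp one such tree is compliant. If $Z$ is smooth and even, $z_a=\sqrt\varepsilon Z(\operatorname{dist}(a,o')/L)$ satisfies $\eta\Delta z=\varepsilon Z'+O(\varepsilon^{3/2})$ on the tree. The sweeping argument of Theorem 2(b), with the one-dimensional profiles (11), produces conversions.

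Suppose instead that $\pi L/R_M$ is a constant above $1$. Choose $\gamma$ in (15) so that $\chi t_o\ge(1+2\gamma)R_M$. Call $a$ stubborn if $\xi_a>\varepsilon^{1/4}$. Let $S$ be the hitting time of the stubborn set for the walk with generator $\eta\Delta$, and put

$$z_a=\mathbf E_a\Phi(S\wedge t_o)=\Phi(0)+\int_0^{t_o}\Phi'(t)\,\mathbf P_a(S>t)\,dt .$$

At stubborn agents (4) holds, because its left side is $O(\sqrt\varepsilon)$. Elsewhere, the backward equation and Jensen's inequality give

$$\eta\Delta z_a=-\mathbf E_a[\Phi'(S);S<t_o]\le-(1+\gamma)(z_a^2+\varepsilon)+O(\varepsilon)\,\mathbf P_a(S\ge t_o).$$

It remains to show that $\max_a\mathbf P_a(S\ge t_o)\to0$ in probability.

Fix $J$ and let $R=\lceil(1+\gamma)R_M\rceil$. The lift of the walk to the regular tree has speed $\chi$, so it reaches distance $R+J$ before time $t_o$ with probability $1-o(1)$. The geodesic to the first point reached at that distance projects to a uniform nonbacktracking path, all of whose vertices have been visited. Thus $\mathbf P_a(S\ge t_o)\le f_a+o(1)$, where $f_a$ is the fraction of these paths with no stubborn agent at steps $R+1,\dots,R+J$.

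In a ball with at most one cycle, at most two nonbacktracking paths of a given length join two given vertices. So the fraction $g_b$ of paths that visit $b$ during those steps is $O(J(\nu-1)^{-R})$, and $\sum_bg_b\le J$. A path that repeats a vertex during those steps meets a cycle of length at most $J$ there, so such paths form a fraction $o(1)$. Hence $\mathbb Ef_a\le p_1^J+o(1)$, where $p_1<1$ bounds the probability of not being stubborn.

Changing $\xi_b$ changes $f_a$ by at most $g_b$. For fixed $\delta>0$, McDiarmid's inequality [19] gives

$$\mathbb P(f_a\ge\mathbb Ef_a+\delta)\le\exp\Big(-2\delta^2\big/\sum_bg_b^2\Big)\le\exp\big(-c'\delta^2J^{-2}(\ln M)^{1+\gamma}\big)=o(1/M).$$

Take a union bound over $a$, then let $\delta\to0$ and $J\to\infty$. ∎

It remains to decide when conversions spread to the whole population. Let $\xi_{\max}=\max_a\xi_a$, and suppose $|\mathbb N_a|\le\nu$ for all $a$.

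**Theorem 4.** *There are $s_1>0$, depending on $\kappa_o,\Xi,v,\omega,\nu$, and $s_2>0$, depending also on $\eta_+$, with the following properties.*

*(i) If the network is strongly connected and $\eta_-^2+\xi_{\max}\le s_1\min\{\eta_+,1\}$, then Theorems 1–3 hold with $\varepsilon_c$ in place of $\varepsilon_1$.*

*(ii) If $\eta_-\le\eta_+$ and $\xi_{\max}\le s_2$, then Theorem 2(a,c) holds with $\varepsilon_c$ in place of $\varepsilon_1$. No smallness of the couplings is needed.*

*Proof.* Our upper bounds hold for every $A\ge A_*+\varepsilon/\Gamma$, and those of Theorem 2 convert a ball of diverging radius. So it suffices to prove that conversions spread. Applying (5) at a minimum of $m$ gives $m\ge-C'\sqrt{\xi_{\max}}$.

(i) Suppose an agent $a$ that is never converted listens to a converted one. Then

$$\mathcal Lm_a\ge\eta_+(m^*-m_a)-\nu\eta_-\big(|m_a|+C'\sqrt{\xi_{\max}}\big).$$

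By (5) and Young's inequality,

$$\eta_+(m^*-m_a)+\tfrac c2m_a^2\le C'(\eta_-^2+\xi_{\max}).$$

The left side is at least $c'\min\{\eta_+,1\}$, a contradiction for small $s_1$. By strong connectivity, one conversion implies all.

(ii) Suppose $\mathcal B(o,\rho)$ is converted. On the annulus $\rho-1\le|a-o|\le6\rho+1$ consider

$$z_a=\delta\big[(\rho/|a-o|)^d-5^{-d}\big]-\tau,\qquad\delta=2^{-d-1}c,\quad\tau\ge0 .$$

Since $\nabla^2|x|^{-d}=2d|x|^{-d-2}$, for large $\rho$ we have $z<m^*$ and $\mathcal Lz\ge\eta_+\Delta z\ge c'\rho^{-2}$. Fix such a $\rho$, large enough also that $h=\delta(4^{-d}-5^{-d})\ge K(4\rho)^{-2}$. Then take $s_2$ small and lower $\tau$ to $0$.

No contact occurs for $|a-o|\le\rho$, where $m=m^*$. None occurs for $|a-o|\ge6\rho$, where $z<-C'\sqrt{s_2}$. In between, (9) holds. So $m\ge h$ on $\mathcal B(o,4\rho)$, and Lemma 3(ii) converts $\mathcal B(o,2\rho)$. This ball contains the ball of radius $\rho$ about each neighbor of $o$, and induction covers the lattice. ∎

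We have reduced the response of a settled society to a periodic campaign to the static inequalities (4) and (5). For unbiased imitation they determine the excess amplitude on every network, up to constants, through the lifetime of a killed random walk. For random resistances they give sharp constants on lattices and on random regular graphs. Theorems 2 and 3 use the dynamics only through Lemma 2, so they apply to any bistable network for which its conclusions hold.

Two questions remain open. We have not found the constant in Theorem 2(c), except for $d=1$ under (D1). Outside the hypotheses of Theorem 4, our upper bounds concern the first conversion only, since the converted region might fail to spread.

For the government, the advice differs from that of [4], which concerns a population that has not yet settled. In a settled society the required amplitude never falls below $A_*(\omega)$, and for a nonconstant waveform this floor rises with the frequency. The rate at which a large population approaches the floor depends on the bias of imitation. On a lattice, an arbitrarily small bias in either direction changes the form of the size law.

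---

[1] J. Neirotti, Phys. Rev. E **94**, 012309 (2016).

[2] J. Neirotti, Phys. Rev. E **95**, 062305 (2017).

[3] J. Neirotti, Phys. Rev. E **98**, 052306 (2018).

[4] J. Neirotti, *Strategies for an efficient official publicity campaign*, arXiv:2005.10710 (2020).

[5] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[6] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*, Springer (1998).

[7] M. Biskup and W. König, Ann. Probab. **29**, 636 (2001).

[8] S. K. Nandi, G. Biroli and G. Tarjus, Phys. Rev. Lett. **116**, 145701 (2016).

[9] R. Bastiaansen, H. A. Dijkstra and A. S. von der Heydt, Environ. Res. Lett. **17**, 045006 (2022).

[10] M. Filoche and S. Mayboroda, Proc. Natl. Acad. Sci. USA **109**, 14761 (2012).

[11] H. Brezis and X. Cabré, Boll. Unione Mat. Ital. **1-B**, 223 (1998).

[12] A. Grigor'yan and I. Verbitsky, *Pointwise estimates of solutions to nonlinear equations for nonlocal operators*, arXiv:1707.09596.

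[13] D. H. Sattinger, *Topics in Stability and Bifurcation Theory*, Springer (1973).

[14] J. B. Keller, Commun. Pure Appl. Math. **10**, 503 (1957); R. Osserman, Pacific J. Math. **7**, 1641 (1957).

[15] C. Bandle, *Isoperimetric Inequalities and Applications*, Pitman (1980).

[16] G. H. Hardy, J. E. Littlewood and G. Pólya, Messenger Math. **58**, 145 (1929).

[17] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society (2001), Theorem 3.7.

[18] E. Lubetzky and A. Sly, Duke Math. J. **153**, 475 (2010), Lemma 2.1.

[19] C. McDiarmid, in *Surveys in Combinatorics 1989*, Cambridge University Press, p. 148 (1989).
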